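\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Optimal exponents in the regularity theory\\ of the minimum time function with differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cannarsa and Scarinci proved that the minimum time function $T$ of a differential inclusion is $C^2$ near any point outside the target where it has a proximal subgradient, provided that the Hamiltonian and the target are $C^2$ and Petrov's condition holds. We determine how far this theorem can be improved, keeping Petrov's condition and assuming no strict convexity. For data of class $C^{m,\alpha}$ with $k=m+\alpha>2$, it is enough to have a subgradient with remainder $o(|h|^\gamma)$, where $\gamma=\max\{k/(k-1),4/3\}$. A remainder $O(|h|^\gamma)$ is not enough, and for $C^2$ data the quadratic remainder cannot be relaxed. For $C^{m,\alpha}$ data we also find the optimal power law for the radius of smoothness, and the least $q$ for which $W^{2,q}$ regularity forces $C^2$ regularity. Finally, the set where $T$ fails to be $C^2$ has, locally, Minkowski dimension at most $n-1+1/(k-1)$, and its Hausdorff dimension can equal this value.
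\end{abstract}

\section*{Introduction}

The aim of this paper is to measure how much room is left in a regularity theorem of Cannarsa and Scarinci \cite{CS} for time optimal control. We ask how far its hypothesis can be weakened, how large a region of smoothness it yields, and how large the remaining set can be.

Given a compact target $\K\subset\R^n$, $n\ge2$, the minimum time $T(x)$ is the least time in which a solution of
\begin{equation}\label{DI}
\dot y(t)\in F(y(t))\quad\text{for a.e. }t\ge0,\qquad y(0)=x,
\end{equation}
reaches $\K$. The multifunction $F$ is locally Lipschitz, has compact convex values and grows at most linearly. Its Hamiltonian is
\[
H(x,p)=\max_{v\in F(x)}\langle -v,p\rangle .
\]
We write $\Rc=\{T<\infty\}$, and we denote by $\Sg$ the \emph{singular support} of $T$, that is, the set of points of $\Rc\setminus\K$ having no neighborhood on which $T$ is $C^2$.

Suppose that $\partial\K$ is $C^2$, that $H$ is $C^2$ for $p\neq0$, and that Petrov's condition holds. By \cite[Theorem 6]{CS}, the one-sided bound
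\begin{equation}\label{prox}
T(x_0+h)\ge T(x_0)+\langle p,h\rangle-\Lambda|h|^2\qquad\text{for }|h|\le\rho
\end{equation}
at a single point $x_0\in\Rc\setminus\K$ implies that neither $x_0$ nor the optimal trajectory from $x_0$ meets $\Sg$. No strict convexity of $H$ in $p$ is required.

Criteria of this kind go back to Cannarsa and Frankowska \cite{CF1,CF2}; see also \cite{CFS} for the Mayer problem and \cite{FN} for parameterized time optimal problems. Their geometric counterpart is the failure of semiconvexity of the squared distance on the cut locus, proved in \cite[Proposition 2.5]{CMS} for Riemannian manifolds and in \cite{BR} for ideal sub-Riemannian ones. Recently, Cannarsa, Cheng, Hong and Wei \cite{CCHW} characterized the cut points of a semiconcave function by the absence of proximal subgradients and, for Tonelli Hamiltonians, compared the proximal constant with the inverse of the cut time. In all these results the dividing line is quadratic.

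We show that the true dividing line depends on the smoothness of the data. Keep Petrov's condition, let $H$ and $\partial\K$ be of class $C^{m,\alpha}$ with $0<\alpha\le1$ and $k=m+\alpha>2$, and set
\begin{equation}\label{gamma}
\kappa=\min\{k,4\},\qquad \gamma=\frac{\kappa}{\kappa-1}\in\Big[\frac43,2\Big).
\end{equation}
Our basic estimate (Theorem \ref{lower}) is the lower bound
\[
\max_{|h|=r}\big[2T(x)-T(x+h)-T(x-h)\big]\ge c\,r^{\gamma}\qquad(x\in\Sg,\ 0<r\le r_0),
\]
with locally uniform constants. It has the following consequences.
\begin{description}
\item[(i)] The remainder $\Lambda|h|^2$ in \eqref{prox} may be replaced by $o(|h|^\gamma)$ (Corollary \ref{cor}). For $C^\infty$ data, a subgradient with remainder $o(|h|^{4/3})$ thus makes $T$ of class $C^\infty$ near the optimal trajectory. The remainder $O(|h|^\gamma)$ does not suffice, even for the Euclidean distance (Example \ref{ex1}). For $C^2$ data, no remainder $\varphi(|h|)$ with $\varphi(r)/r^2\to\infty$ as $r\to0$ suffices.
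\item[(ii)] If \eqref{prox} holds with $\rho$ fixed and $\Lambda$ large, then $T$ is $C^2$ on the ball of radius $c\Lambda^{-1/(2-\gamma)}$ about $x_0$ (Corollary \ref{cor}). This order of magnitude is attained (Example \ref{ex2}).
\item[(iii)] On an open subset of $\Rc\setminus\K$, regularity $W^{2,q}$ forces $T$ to be $C^2$ as soon as $q\ge\max\{n,(n-1)/(2-\gamma)\}$ (Theorem \ref{sobolev}). No smaller $q$ has this property (Example \ref{ex2}). For $C^\infty$ data and $n\ge3$ the threshold is $3(n-1)/2$.
\end{description}

Our last result concerns the size of $\Sg$, which has been studied at length for strongly convex Hamiltonians \cite{Pi,MM,IT,LN,CR}. In particular, Li and Nirenberg \cite{LN} proved that, for a smooth strongly convex Finsler metric and a $C^{2,1}$ target, $\Sg$ has locally finite $(n-1)$-dimensional measure. In the generality of \cite{CS} the answer is different. Under the above assumptions, the $r$-neighborhood of a compact part of $\Sg$ has volume $O(r^{(k-2)/(k-1)})$ (Theorem \ref{tube}), so its dimension is at most $n-1+1/(k-1)$. For one fixed $C^\infty$ Hamiltonian, this value is attained for every $k>2$, at a place where $T$ is $C^1$. Even for $C^\infty$ targets, the $(n-1)$-dimensional measure of $\Sg$ need not be $\sigma$-finite (Example \ref{ex3}).

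The proofs rest on a local description of $T$. Up to its sign and a quadratic term, $T$ is the Legendre transform of a function as smooth as the data (Theorem \ref{rep}). Conversely, every function of $n-1$ variables with this smoothness and a strict minimum arises in a similar way (Theorem \ref{real}).

Several ingredients are classical. The description of $T$ uses generating functions \cite{AGV} and the change of variables of Minty \cite{Mi}. The exponent $4/3$ is that of the generic cusp, whose role at minimizing conjugate points is well known (see, e.g., \cite{BBCN}); the point of Theorem \ref{lower} is a uniform bound on all of $\Sg$, without genericity or strict convexity and for finite smoothness. The number $n-1+1/(k-1)$ is the one in the Sard--Federer theorem \cite[3.4.3]{Fe}, which bounds the Hausdorff dimension of the set of conjugate points. To estimate neighborhoods of the whole of $\Sg$ we use Yomdin's method of polynomial approximation \cite{Yo}. The Cantor set in Example \ref{ex3} follows the usual construction of large sets of critical values (see \cite{BN}).

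Sections \ref{s:not} and \ref{s:prel} fix notation and assumptions. Section \ref{s:leg} relates $T$ to Legendre transforms. The lower bound and its applications are in Section \ref{s:low}, the volume estimate is in Section \ref{s:size}, and the examples are in Section \ref{s:ex}.

\section{Notation}\label{s:not}

We write $B(x,r)$ for the closed ball, $|E|$ for the Lebesgue measure of a set, and $\|\cdot\|$ for the operator norm. The Hessian of $u$ is $\nabla^2u$, its distributional Laplacian is $\Delta u$, and
\[
D^2_hu(x)=u(x+h)+u(x-h)-2u(x).
\]
A vector $p$ is a \emph{proximal subgradient} of $T$ at $x_0$, written $p\in\partial^{-,P}T(x_0)$, if \eqref{prox} holds for some $\Lambda,\rho>0$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

For a real number $k>0$, write $k=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. A map or hypersurface is \emph{of class $\Lip^k$} if it is locally of class $C^{m,\alpha}$. Thus $\Lip^3=C^{2,1}$ and $\Lip^4=C^{3,1}$. For $k>1$ this class is preserved by composition, by the inverse and implicit function theorems, and by passing from a vector field to its flow.

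\section{Assumptions and preliminary results}\label{s:prel}

The following hypotheses, which are those of \cite[Theorem 6]{CS}, are in force throughout.
\begin{description}
\item[(SH)] $F$ has nonempty compact convex values, is locally Lipschitz for the Hausdorff distance, and satisfies $F(x)\subset B(0,C(1+|x|))$.
\item[(A)] $\K$ is compact and is the closure of its interior, $\partial\K$ is a $C^2$ hypersurface, and $H$ is $C^2$ on $\R^n\times(\R^n\setminus\{0\})$.
\item[(PC)] $H(\xi,\nabla b(\xi))>0$ for all $\xi\in\partial\K$, where $b$ is the signed distance from $\partial\K$, negative inside $\K$.
\end{description}
For a real number $k>2$ we shall also use
\begin{description}
\item[(A$_k$)] Assumption (A) holds with $\Lip^k$ in place of $C^2$.
\end{description}
The numbers $\kappa$ and $\gamma$ are then given by \eqref{gamma}.

For $\xi\in\partial\K$ put $g(\xi)=\nabla b(\xi)/H(\xi,\nabla b(\xi))$. The \emph{characteristics} $(Y,P)(\xi,t)$ are the solutions of
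\begin{equation}\label{char}
\dot Y=\nabla_pH(Y,P),\qquad \dot P=-\nabla_xH(Y,P),\qquad (Y,P)(\xi,0)=(\xi,g(\xi)).
\end{equation}
We abbreviate $z=(\xi,t)$ and use the following standard facts, for which see \cite[Sections 2 and 3]{CS} and \cite{CMW}.
\begin{itemize}
\item The set $\Rc$ is open and $T$ is continuous on it.
\item The map $(Y,P)$ is defined on $\partial\K\times\R$ and is a $C^1$ immersion, of class $\Lip^{k-1}$ under (A$_k$). Moreover $H(Y,P)=1$.
\item Every $x\in\Rc\setminus\K$ has an optimal trajectory, and each one has the form $s\mapsto Y(\xi,T(x)-s)$ for some $\xi\in\partial\K$.
\end{itemize}
Hence, for $x\in\Rc\setminus\K$, the set
\[
E(x)=\{(\xi,t)\in\partial\K\times(0,\infty):\ Y(\xi,t)=x,\ t=T(x)\}
\]
is nonempty and compact, and it is upper semicontinuous in $x$. By uniqueness for \eqref{char}, $P$ is injective on $E(x)$. We also have the identity
\begin{equation}\label{action}
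\langle P,dY\rangle=dt .
\end{equation}
Indeed, $\langle P,\dot Y\rangle=H(Y,P)=1$ by homogeneity. If $\eta$ is a local coordinate on $\partial\K$, then $\langle P,\partial_\eta Y\rangle$ vanishes at $t=0$, and its time derivative is $\partial_\eta\langle P,\dot Y\rangle-\partial_\eta [H(Y,P)]=0$.

In the present setting, the sensitivity relation of Cannarsa and Scarinci reads as follows.

\begin{proposition}[{\cite[Theorem 3]{CS}}]\label{propag}
Let $x\in\Rc\setminus\K$ and $(\xi,t)\in E(x)$. If $P(\xi,t)\in\partial^{-,P}T(x)$, then $P(\xi,s)\in\partial^{-,P}T(Y(\xi,s))$ for $0<s\le t$.
\end{proposition}

The next lemma uses the same perturbation of trajectories as the proof of that result. It matters below that the characteristic need not be optimal.

\begin{lemma}\label{upper}
Let $0<t_1<t_2$. There are $A_0,\rho_0>0$ such that
\[
T(Y(z)+h)\le t+\langle P(z),h\rangle+\tfrac12A_0|h|^2
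\]
for all $z=(\xi,t)\in\partial\K\times[t_1,t_2]$ and $|h|\le\rho_0$.
\end{lemma}

\begin{proof}
Write $Y,P$ for $Y(\xi,\cdot),P(\xi,\cdot)$. For $|h|\le1$, let $y$ solve
\[
\dot y(s)=\nabla_pH(y(s),P(s))\quad(-1\le s\le t),\qquad y(t)=Y(t)+h .
\]
Run backward, $y$ is a trajectory of the inclusion. By Gronwall's lemma $|y-Y|\le C|h|$; here and below the constants are uniform in $z$. Homogeneity gives
\[
\frac{d}{ds}\langle P,y-Y\rangle=H(y,P)-H(Y,P)-\langle\nabla_xH(Y,P),y-Y\rangle=O(|h|^2),
\]
so $\langle g(\xi),y(0)-\xi\rangle=\langle P(t),h\rangle+O(|h|^2)$. For small $|s|$ we have $y(s)-\xi=O(|h|+|s|)$ and $\langle g(\xi),\dot y(s)\rangle=1+O(|h|+|s|)$. Since $b$ is $C^2$ near $\partial\K$, for small $|h|$ and $|s|$ we obtain
\[
\frac{b(y(s))}{H(\xi,\nabla b(\xi))}=\langle P(t),h\rangle+s+O(|h|^2+s^2).
\]
Take $s=-\langle P(t),h\rangle-\frac12A_0|h|^2$. If $A_0|h|\le1$, then $|s|\le C|h|$ with $C$ independent of $A_0$. So the right-hand side is nonpositive if $A_0$ is large and then $\rho_0$ is small. Thus $y(s)\in\K$, and $T(Y(t)+h)\le t-s$.
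\end{proof}

In particular, if $T$ is differentiable at $x$, then $P=\nabla T(x)$ on $E(x)$, and so $E(x)$ is a singleton. We shall also need an elementary property of convex functions.

\begin{lemma}\label{lap}
If $w$ is convex near $B(x,3r)$ and $|h|\le r$, then $D_h^2w(x)\le C_n\,r^{2-n}\,\Delta w(B(x,3r))$.
\end{lemma}

\begin{proof}
By mollification it is enough to prove this for smooth $w$, with $B(x,2r)$ on the right. After subtracting an affine function we have $w\ge w(x)=0$. The mean $M(s)$ of $w$ on $\partial B(x,s)$ is convex and nondecreasing in $s$, and $M(0)=0$. The value $w(x\pm h)$ is at most the mean of $w$ on $B(x\pm h,r)\subset B(x,2r)$. Therefore
\[
w(x\pm h)\le2^nM(2r)\le 2^{n+1}rM'(2r)=C\,r^{2-n}\int_{B(x,2r)}\Delta w .\qedhere
\]
\end{proof}

\section{Legendre transforms and the minimum time problem}\label{s:leg}

\subsection{A local representation of the minimum time function}

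\begin{theorem}\label{rep}
Assume {\rm(SH)}, {\rm(PC)} and {\rm(A$_k$)}, and let $x_0\in\Rc\setminus\K$. There exist $A>0$, a ball $B\subset\Rc\setminus\K$ centered at $x_0$, an open set $O\subset\R^n$, a compact set $O_0\subset O$ and a function $\Psi:O\to\R$ of class $\Lip^k$ such that
\begin{equation}\label{leg}
w(x):=\tfrac12A|x|^2-T(x)=\max_{\zeta\in O}\big[\langle\zeta,x\rangle-\Psi(\zeta)\big]\qquad\text{for all }x\in B,
\end{equation}
and all the maximizers lie in $O_0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{upper} with $t_1<T(x_0)<t_2$, and set
\[
A=A_0+1,\qquad Z=AY-P,\qquad \Phi(z,x)=t+\langle P(z),x-Y(z)\rangle+\tfrac12A|x-Y(z)|^2 .
\]
For $z$ near $E(x_0)$ and $x$ near $x_0$, the lemma gives
\begin{equation}\label{Phi}
\Phi(z,x)\ge T(x)+\tfrac12|x-Y(z)|^2,
\end{equation}
and $\Phi(z,x)=T(x)$ if $z\in E(x)$. By \eqref{action},
\begin{equation}\label{dPhi}
d_z\Phi=\langle Y-x,dZ\rangle .
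\end{equation}

We claim that $dZ$ is invertible at each $z_0\in E(x_0)$. Let $z(s)$ be a $C^1$ curve with $z(0)=z_0$ whose initial velocity $\theta$ satisfies $dZ(\theta)=0$. By \eqref{dPhi}, $\Phi(z(s),x_0)=T(x_0)+o(s^2)$. Then \eqref{Phi} yields $dY(\theta)=0$, and hence $dP(\theta)=0$. Since $(Y,P)$ is an immersion, $\theta=0$.

The map $Z$ is also injective on the compact set $E(x_0)$, because $P$ is. It is therefore a $\Lip^{k-1}$ diffeomorphism from a neighborhood $U$ of $E(x_0)$ onto an open set $O$. Choose $U$, and then $B$, so small that \eqref{Phi} holds on $U\times B$ and the sets $E(x)$, $x\in B$, lie in one compact subset $U_0$ of $U$. Put $O_0=Z(U_0)$ and $\Psi(Z(z))=\Phi(z,0)$. By \eqref{dPhi}, $\nabla\Psi=Y\circ Z^{-1}$, so $\Psi$ is of class $\Lip^k$. Moreover
\[
\tfrac12A|x|^2-\Phi(z,x)=\langle Z(z),x\rangle-\Psi(Z(z)).
\]
Together with \eqref{Phi}, this proves \eqref{leg} and shows that the set of maximizers is $Z(E(x))$.
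\end{proof}

\begin{remark}\label{regular}
Call $x\in\operatorname{int}B$ \emph{regular} if \eqref{leg} has only one maximizer $\zeta$ and $\nabla^2\Psi(\zeta)$ is invertible. In this case, the maximizers at points $\tilde x$ near $x$ are close to $\zeta$ and solve $\nabla\Psi=\tilde x$. Hence $\nabla w$ is the local inverse of $\nabla\Psi$. So $T$ is of class $\Lip^k$ near $x$, and $\nabla^2w(x)=\nabla^2\Psi(\zeta)^{-1}$.
\end{remark}

\subsection{A converse}

Write $x=(x',x_n)$ and $p=(p',p_n)$. Let $G$ be a norm on $\R^n$, of class $C^\infty$ away from $0$, such that $G(p)=p_n$ whenever $|p'|\le p_n$. Its unit ball can be obtained by rounding the edges of the cylinder $\{|p'|\le2,\ |p_n|\le1\}$. Let $a:\R\to[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$, and define
\begin{equation}\label{model}
H(x,p)=a(x_n)|p|+(1-a(x_n))G(p).
\end{equation}
This is the Hamiltonian of $F(x)=a(x_n)B(0,1)+(1-a(x_n))B_G^*$, where $B_G^*$ is the dual unit ball of $G$. It is $C^\infty$ for $p\ne0$, and (SH) holds. Since $H(x,\cdot)$ is a norm, (PC) holds for every target.

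\begin{theorem}\label{real}
Let $H$ be given by \eqref{model} and let $k>2$. Let $\Psi:\R^{n-1}\to\R$ be of class $\Lip^k$, or $C^\infty$, with $\Psi(0)=0$ and $\Psi(\zeta)>0$ for $0<|\zeta|\le\frac12$. Then there is a target $\K$, with boundary of the same class as $\Psi$, such that
\[
T(x)=3+x_n-\max_{|\zeta|\le1/2}\big[\langle\zeta,x'\rangle-\Psi(\zeta)\big]\qquad\text{for all $x$ near }0 .
\]
\end{theorem}

\begin{proof}
For $|\zeta|\le\frac12$ and $s\in\R$, the equation $a(s)\sqrt{|\zeta|^2+\lambda^2}+(1-a(s))\lambda=1$ has a unique positive solution $\lambda(\zeta,s)$. It is smooth and lies in $[\sqrt3/2,1]$. Set
\[
W(\zeta,x)=\Psi(\zeta)-\langle\zeta,x'\rangle+\int_0^{x_n}\lambda(\zeta,s)\,ds,\qquad V(x)=\min_{|\zeta|\le1/2}W(\zeta,x).
\]
Then $H(x,\nabla_xW(\zeta,x))=1$ on $\R^n$. Since $\lambda=1$ for $s\ge-1$, we have to find $\K$ such that $T=V+3$ near $0$.

Let $\xi_0=-3e_n$. We have $\lambda\le1$ everywhere and $\lambda=\sqrt{1-|\zeta|^2}$ for $s\le-2$. Hence $W(\zeta,\xi_0)\ge-3+\frac12|\zeta|^2$, with equality at $\zeta=0$. So $\zeta=0$ is the only minimizer at $\xi_0$, and it is nondegenerate. By the implicit function theorem, the minimizer $\zeta(x)$ is of class $\Lip^{k-1}$ near $\xi_0$, and so is $\nabla V(x)=\nabla_xW(\zeta(x),x)$. As $\nabla V(\xi_0)=e_n$, the set $\{V\le-3\}$ is, near $\xi_0$, a subgraph $\{x_n\le\phi(x')\}$ with $\phi$ of class $\Lip^k$. If $\Psi$ is $C^\infty$, so is $\phi$.

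Take a small smooth convex body in $\{x_n\le0\}$ whose boundary contains a neighborhood of $0$ in $\{x_n=0\}$. Let $\K$ be its image under $x\mapsto(x',x_n+\phi(x'))$. Then $\K\subset\{V\le-3\}$, and the two sets agree near $\xi_0$.

Along any solution $y$ of \eqref{DI} we have $\frac{d}{dt}W(\zeta,y(t))\ge-1$ for every $\zeta$. Hence $V(y(t))\ge V(x)-t$, and $T\ge V+3$.

Conversely, let $x$ be close to $0$ and let $\zeta$ minimize $W(\cdot,x)$. Since $0$ is the only minimizer of $W(\cdot,0)=\Psi$, the point $\zeta$ is close to $0$. Let $y$ solve
\[
\dot y=-\nabla_pH(y,\nabla_xW(\zeta,y)),\qquad y(0)=x .
\]
This is a solution of \eqref{DI} along which $W(\zeta,\cdot)$ decreases at unit rate. So $V(y(t))\le-3$ at $t=V(x)+3$. For $(\zeta,x)=(0,0)$ the solution is $-te_n$, and it arrives at $\xi_0$. By continuous dependence, $y(V(x)+3)$ is close to $\xi_0$, and therefore it belongs to $\K$. Thus $T(x)\le V(x)+3$.
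\end{proof}

\section{A lower bound on the singular support and some applications}\label{s:low}

\subsection{Second differences of the minimum time function}

Set $\omega(x,r)=\max_{|h|=r}\big[-D^2_hT(x)\big]$.

\begin{theorem}\label{lower}
Assume {\rm(SH)}, {\rm(PC)} and {\rm(A$_k$)}, and let $X\subset\Rc\setminus\K$ be compact. There are $c,C,r_0>0$ such that, for $0<r\le r_0$,
\begin{align}
\omega(x,r)&\ge c\,r^\gamma&&\text{if }x\in X\cap\Sg,\label{low1}\\
\omega(x,r)&\ge c\min\big\{r^\gamma,\ \|\nabla^2T(x)\|\,r^2\big\}-Cr^2&&\text{if }x\in X\setminus\Sg.\label{low2}
\end{align}
Moreover, a point of $\operatorname{int}B$ in Theorem \ref{rep} is regular if and only if it is not in $\Sg$. In particular, $T$ is of class $\Lip^k$ on $\Rc\setminus(\K\cup\Sg)$.
\end{theorem}

\begin{proof}
By compactness we may assume that $X\subset\operatorname{int}B$, with $B$ as in Theorem \ref{rep}. Fix $d>0$ such that the closed $2d$-neighborhood $O_1$ of $O_0$ lies in $O$. Given a segment $\bar\zeta+[-s,s]e\subset O_1$ with $|e|=1$, consider the even function
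\[
\psi(\tau)=\Psi(\bar\zeta+\tau e)+\Psi(\bar\zeta-\tau e),\qquad|\tau|\le s .
\]
There is $L>0$, independent of the segment, such that
\begin{equation}\label{psi}
|\psi''(\tau)-\psi''(0)|\le L|\tau|^{\kappa-2}.
\end{equation}
For $\kappa\le3$ this is the H\"older continuity of $\nabla^2\Psi$. For $\kappa>3$ it holds because $\psi'''$ is H\"older continuous with exponent $\kappa-3$ and vanishes at $0$.

Suppose that $\bar\zeta\pm\delta e$ are maximizers at $x$, where $0\le\delta\le s$. Testing \eqref{leg} at $x\pm re$ with $\bar\zeta\pm se$, we get
\begin{equation}\label{test}
D^2_{re}w(x)\ge2sr-\big(\psi(s)-\psi(\delta)\big).
\end{equation}
Put $s_r=(r/2L)^{1/(\kappa-1)}$. Let $r$ be so small that $s_r\le d$ and $B(x,r)\subset B$ for all $x\in X$. We distinguish two cases.

\emph{Case 1: there are two maximizers $\bar\zeta\pm\delta e$, with $\delta>0$.} If $\delta\ge s_r$, testing with the maximizers themselves gives $D^2_{re}w(x)\ge2\delta r\ge s_rr$. If $\delta<s_r$, take $s=s_r$; the segment lies in $O_1$. Since $\nabla\Psi=x$ at both maximizers, $\psi'(\delta)=0=\psi'(0)$. So $\psi''$ has a zero in $(0,\delta)$, and \eqref{psi} gives $|\psi''|\le2Ls^{\kappa-2}$ on $[0,s]$. Hence $\psi(s)-\psi(\delta)\le Ls^\kappa=sr/2$, and \eqref{test} again gives $D^2_{re}w(x)\ge s_rr$.

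\emph{Case 2: there is only one maximizer $\bar\zeta$.} Let $\mu\ge0$ be the least eigenvalue of $\nabla^2\Psi(\bar\zeta)$ and let $e$ be a corresponding unit eigenvector. Take $\delta=0$ and $s=\min\{s_r,r/(2\mu)\}$, which means $s=s_r$ if $\mu=0$. By \eqref{psi} and \eqref{test},
\[
D^2_{re}w(x)\ge2sr-\mu s^2-Ls^\kappa\ge sr .
\]

Now $-D^2_{re}T=D^2_{re}w-Ar^2$, the product $s_rr$ is a constant multiple of $r^\gamma$, and $\gamma<2$. So every nonregular $x\in X$ satisfies the inequality in \eqref{low1} for small $r$, and in particular belongs to $\Sg$. By Remark \ref{regular}, regular points do not belong to $\Sg$. At such points $1/\mu=\|\nabla^2w(x)\|\ge\|\nabla^2T(x)\|-A$, and Case 2 gives \eqref{low2}.
\end{proof}

\begin{remark}\label{invariance}
By \eqref{low1}, $T$ has no proximal subgradient at points of $\Sg$. Proposition \ref{propag} then gives the following fact, which is also contained in \cite[Theorem 6]{CS}: if $x\in\Rc\setminus(\K\cup\Sg)$ and $(\xi,t)\in E(x)$, then $Y(\xi,s)\notin\Sg$ for $0<s\le t$.
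\end{remark}

\subsection{First application: smoothness from a one-sided bound}

It is enough to test $T$ from below at a single scale.

\begin{theorem}\label{scale}
Assume {\rm(SH)}, {\rm(PC)} and {\rm(A$_k$)}, and let $X\subset\Rc\setminus\K$ be compact. There are $\varepsilon_0,r_0,C>0$ with the following property. Let $x_0\in X$, $p\in\R^n$, $0<r\le r_0$ and $0\le\eta\le\varepsilon_0r^\gamma$, and suppose that
\[
T(x_0+h)\ge T(x_0)+\langle p,h\rangle-\eta\qquad\text{for }|h|\le r .
\]
Then $B(x_0,r/2)$ does not meet $\Sg$, and $\|\nabla^2T\|\le C(1+\eta r^{-2})$ on this ball. Moreover, $T$ is of class $\Lip^k$ in a neighborhood of $\overline x([0,T(x_0)))$, where $\overline x$ is the optimal trajectory from $x_0$.
\end{theorem}

\begin{proof}
By Theorem \ref{rep} and compactness, for some $A>0$ and all small $r$ the function
\[
v(h)=\tfrac12A|h|^2-T(x_0+h)+T(x_0)+\langle p,h\rangle
\]
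is convex on $B(0,r)$. It vanishes at $0$ and is at most $\eta'=\eta+\frac12Ar^2$. Since $v(h)\ge-v(-h)$, we have $|v|\le\eta'$. Hence $\omega(x,r/2)\le4\eta'$ for all $x\in B(x_0,r/2)$.

Apply Theorem \ref{lower} on a compact neighborhood of $X$, and let $c,C$ be its constants. If $\varepsilon_0$ and $r_0$ are small, then $4\eta'+Cr^2<c(r/2)^\gamma$. So \eqref{low1} shows that $x\notin\Sg$, and \eqref{low2} shows that $c\|\nabla^2T(x)\|(r/2)^2\le4\eta'+Cr^2$. The last assertion follows from Remark \ref{invariance} and Theorem \ref{lower}.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{scale}, let $x_0\in X$.
\begin{itemize}
\item[(a)] If $T(x_0+h)\ge T(x_0)+\langle p,h\rangle-o(|h|^\gamma)$ as $h\to0$, for some $p\in\R^n$, then $T$ is of class $\Lip^k$ in a neighborhood of $\overline x([0,T(x_0)))$.
\item[(b)] If \eqref{prox} holds, then $\dist(x_0,\Sg)\ge\frac12\min\big\{r_0,\ \rho,\ (\varepsilon_0/\Lambda)^{1/(2-\gamma)}\big\}$.
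\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $r$ small and $\eta=\varepsilon_0r^\gamma$. For (b), let $r$ be the minimum in the statement and $\eta=\Lambda r^2$.
\end{proof}

\subsection{Second application: smoothness from Sobolev regularity}

For strongly convex Hamiltonians, a solution that is differentiable on an open set is as smooth there as the data (see \cite[Section 1.4]{CR}). Example \ref{ex2} shows that this fails in our setting. The next theorem says how much integrability of the Hessian restores it. The factor $n-1$, in place of the factor $n$ that Morrey's embedding and Corollary \ref{cor} would give, comes from Proposition \ref{propag}.

\begin{theorem}\label{sobolev}
Assume {\rm(SH)}, {\rm(PC)} and {\rm(A$_k$)}, and let
\[
q=\max\Big\{n,\ \frac{n-1}{2-\gamma}\Big\}.
\]
If $\Omega\subset\Rc\setminus\K$ is open and $T\in W^{2,q}_{\rm loc}(\Omega)$, then $T$ is of class $\Lip^k$ in $\Omega$.
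\end{theorem}

\begin{proof}
We may assume that $\Omega\subset B$, with $B$ and $w$ as in Theorem \ref{rep}, and that $\Delta w\in L^q(\Omega)$.

First, $T$ is differentiable in $\Omega$. Otherwise there are $x\in\Omega$ and a unit vector $e$ with $D^2_{re}w(x)\ge cr$ for small $r$. But Lemma \ref{lap} and H\"older's inequality give $D^2_{re}w(x)\le Cr\|\Delta w\|_{L^n(B(x,3r))}=o(r)$.

It follows that $E(x)=\{z(x)\}$ for $x\in\Omega$, and that $z:\Omega\to\partial\K\times(0,\infty)$ is continuous. This map is injective because $Y(z(x))=x$. By invariance of domain, $z(\Omega)$ is open.

Suppose that $x_0\in\Omega\cap\Sg$, and let $z(x_0)=(\xi_0,t_0)$. For all $t$ in some interval $[t_0,t_1]$ with $t_1>t_0$, the pair $(\xi_0,t)$ lies in $z(\Omega)$, and hence in $E(Y(\xi_0,t))$. By Remark \ref{invariance}, $Y(\xi_0,t)\in\Sg$. As $\dot Y\neq0$, we have found a nonconstant compact arc in $\Omega\cap\Sg$. For small $r$ there are therefore at least $c/r$ disjoint balls $B_j\subset\Omega$ of radius $3r$ centered on this arc. By \eqref{low1} and Lemma \ref{lap}, the mean of $\Delta w$ on $B_j$ is at least $cr^{\gamma-2}$. Consequently
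\[
\int_{\bigcup_jB_j}(\Delta w)^q\ge c\,r^{\,n-1-(2-\gamma)q}\ge c .
\]
This is impossible, because $|\bigcup_jB_j|\to0$ as $r\to0$. So $\Omega\cap\Sg=\emptyset$, and Theorem \ref{lower} concludes the proof.
\end{proof}

\section{The size of the singular support}\label{s:size}

For $k\le4$, the next theorem follows from \eqref{low1}, Lemma \ref{lap} and a covering argument. Unlike the exponents of Section \ref{s:low}, however, its exponent keeps improving beyond $k=4$. We give a proof that covers all $k$.

\begin{theorem}\label{tube}
Assume {\rm(SH)}, {\rm(PC)} and {\rm(A$_k$)}, and let $X\subset\Rc\setminus\K$ be compact. Then
\[
\big|\{x\in\R^n:\ \dist(x,\Sg\cap X)<r\}\big|\le C\,r^{\frac{k-2}{k-1}}\qquad\text{for }0<r\le1 .
\]
In particular, the upper Minkowski dimension of $\Sg\cap X$ and the Hausdorff dimension of $\Sg$ are at most $n-1+\frac1{k-1}$.
\end{theorem}

We use the following estimate of Wongkew \cite{Wo}. If $\mathcal Z\subset\R^n$ is the zero set of a nonzero polynomial of degree at most $d$, and $0<s\le R$, then the $s$-neighborhood of $\mathcal Z\cap B(x,R)$ has volume at most $C(n,d)\,sR^{n-1}$.

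\begin{proof}
We may assume that $X\subset\operatorname{int}B$, with $B$ as in Theorem \ref{rep}, and that $r$ is small. Set
\[
\delta=r^{1/(k-1)},\qquad\varepsilon=\delta^{k-2}=r/\delta .
\]
We must bound the volume by $C\varepsilon$. Let $\Sg_1$ be the set of $x\in X$ at which \eqref{leg} has two maximizers at distance at least $\delta$, and let $\Sg_2=(\Sg\cap X)\setminus\Sg_1$.

\emph{Step 1: distant maximizers.} For $x\in\Sg_1$ we have $D^2_{re}w(x)\ge\delta r$ for some unit vector $e$. By Lemma \ref{lap}, $\Delta w(B(x,3r))\ge c\,\delta r^{n-1}$. The measure $\Delta w$ is finite near $X$, so a maximal disjoint family of such balls has at most $C\delta^{-1}r^{1-n}$ members. The concentric balls of radius $7r$ cover the $r$-neighborhood of $\Sg_1$, whose volume is therefore at most $Cr/\delta=C\varepsilon$.

\emph{Step 2: reduction to polynomials.} Cover $O_0$ by at most $C\delta^{-n}$ balls $B(\zeta_i,\delta)$ with $\zeta_i\in O_0$, and let $Q_i=B(\zeta_i,2\delta)\subset O$. Let $\Psi_i$ be the Taylor polynomial of $\Psi$ at $\zeta_i$ of degree $m$, where $k=m+\alpha$. There is $L\ge1$, independent of $i$ and $r$, such that
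\[
|\nabla\Psi-\nabla\Psi_i|\le Lr,\qquad\|\nabla^2\Psi-\nabla^2\Psi_i\|\le L\varepsilon\qquad\text{on }Q_i,
\]
and $\nabla\Psi_i(Q_i)\subset B_i:=B(\nabla\Psi(\zeta_i),L\delta)$. Say that $y\in\R^n$ is \emph{good for $i$} if there is $\zeta_*\in Q_i$ with
\begin{equation}\label{good}
\Psi_i(\zeta)-\Psi_i(\zeta_*)-\langle y,\zeta-\zeta_*\rangle\ge L\varepsilon|\zeta-\zeta_*|^2\qquad\text{for all }\zeta\in Q_i .
\end{equation}
Let $N_i$ be the set of points of $B_i$ that are not good for $i$. We claim that each $x\in\Sg_2$ is within distance $Lr$ of some $N_i$.

Take a maximizer $\bar\zeta$ at $x$ and an index $i$ with $\bar\zeta\in B(\zeta_i,\delta)$. Then all the maximizers at $x$ lie in $Q_i$. The point $y=\nabla\Psi_i(\bar\zeta)$ lies in $B_i$, and $|y-x|\le Lr$ because $x=\nabla\Psi(\bar\zeta)$. On $Q_i$, the functions
\[
f(\zeta)=\Psi(\zeta)-\Psi(\bar\zeta)-\langle x,\zeta-\bar\zeta\rangle,\qquad f_i(\zeta)=\Psi_i(\zeta)-\Psi_i(\bar\zeta)-\langle y,\zeta-\bar\zeta\rangle
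\]
satisfy $f\ge0$ and $|f-f_i|\le\frac12L\varepsilon|\zeta-\bar\zeta|^2$. Suppose that $y$ is good for $i$. Taking $\zeta=\bar\zeta$ in \eqref{good}, we obtain
\[
L\varepsilon|\bar\zeta-\zeta_*|^2\le-f_i(\zeta_*)\le\tfrac12L\varepsilon|\bar\zeta-\zeta_*|^2 ,
\]
so $\zeta_*=\bar\zeta$. Then \eqref{good} gives $f(\zeta)\ge\frac12L\varepsilon|\zeta-\bar\zeta|^2$ on $Q_i$. Thus $x$ is regular, contrary to $x\in\Sg$. So $y\in N_i$, and the claim is proved.

\emph{Step 3: the volume of $N_i$.} For $y\in B_i$, let $\zeta_*$ be any minimizer on $Q_i$ of
\[
\zeta\mapsto\Psi_i(\zeta)-L\varepsilon|\zeta-\zeta_i|^2-\langle y,\zeta\rangle .
\]
Expanding the square shows that $\hat y=y+2L\varepsilon(\zeta_*-\zeta_i)$ is good for $i$. Let $\hat B_i$ be the compact set of all points $\hat y$ obtained in this way. For two such pairs $(y,\zeta_*)$ and $(y',\zeta_*')$, minimality gives $\langle y-y',\zeta_*-\zeta'_*\rangle\ge0$, and hence $|\hat y-\hat y'|\ge|y-y'|$. So $B_i$ is a $1$-Lipschitz image of $\hat B_i$, and $|\hat B_i|\ge|B_i|$. The sets $N_i$ and $\hat B_i$ are disjoint, and both lie in the ball concentric with $B_i$ of radius $L\delta(1+4\varepsilon)$. It follows that $|N_i|\le C\varepsilon\delta^n$.

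\emph{Step 4: neighborhoods of $N_i$.} The set $N_i$ is defined by a first-order formula over the reals that depends only on $n$ and $m$. The coefficients of $\Psi_i$, the centers and radii of $Q_i$ and $B_i$, and $L\varepsilon$ enter as parameters. By the Tarski--Seidenberg theorem \cite{BCR}, $N_i$ is described by sign conditions on polynomials whose number and degrees are bounded in terms of $n$ and $m$. Its boundary lies in the zero set of the product of those polynomials that do not vanish identically. A point of the $(L+1)r$-neighborhood of $N_i$ either lies in $N_i$ or is within $(L+1)r$ of $\partial N_i$. By Step 3 and Wongkew's estimate, this neighborhood has volume at most
\[
|N_i|+Cr\delta^{n-1}\le C\varepsilon\delta^n .
\]
Summing over $i$ and using Step 2, we see that the $r$-neighborhood of $\Sg_2$ has volume at most $C\varepsilon$.
\end{proof}

\section{Optimality of the exponents}\label{s:ex}

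In all the examples (SH) and (PC) hold, and $H$ is $C^\infty$ for $p\ne0$.

\begin{example}[The order of the subgradient]\label{ex1}
Let $F\equiv B(0,1)$, so that $T$ is the Euclidean distance from $\K$. Fix a unit vector $\theta_0$ and a convex $C^2$ function $f$ on $[0,\infty)$ with $f(0)=f'(0)=f''(0)=0$. For small $\varepsilon>0$,
\[
\sigma(\theta)=1+\varepsilon f(|\theta-\theta_0|),\qquad|\theta|=1,
\]
is the support function of a convex body $D\subset\operatorname{int}B(0,2)$ with positive curvature. The Gauss map of $\partial D$ is the inverse of the gradient of the homogeneous extension of $\sigma$, so $\partial D$ is as smooth as $\sigma$. Let $\K=B(0,2)\setminus\operatorname{int}D$. On $D$ we have $T(x)=\min_{\theta}[\sigma(\theta)-\langle\theta,x\rangle]$. Hence $T(0)=1$ and
\begin{equation}\label{euclid}
T(h)\ge T(0)-\langle\theta_0,h\rangle-\sup_{u\ge0}\big[u|h|-\varepsilon f(u)\big].
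\end{equation}
On the other hand, let $e\perp\theta_0$ be a unit vector and let $N>0$. The choice $\theta=\theta_0\cos Nr\pm e\sin Nr$ gives $T(\pm re)\le1-Nr^2+o(r^2)$. Since $N$ is arbitrary, $0\in\Sg$. We make two choices of $f$.

\begin{itemize}
\item Let $f(u)=u^\kappa$. Then (A$_k$) holds, and $\partial\K$ is real analytic if $\kappa=4$. The supremum in \eqref{euclid} equals $C|h|^\gamma$. So $o(|h|^\gamma)$ cannot be replaced by $O(|h|^\gamma)$ in Corollary \ref{cor}(a), and the exponent in \eqref{low1} cannot be lowered.

\item Let $\varphi$ be any function with $\varphi(r)/r^2\to\infty$ as $r\to0$, and put $M(r)=\inf_{0<s\le r}\varphi(s)/s^2$. For small $r$, the function $M^{-1/2}$ is nondecreasing, and it tends to $0$ as $r\to0$. So we can take $f''$ continuous and nondecreasing, with $f''(0)=0$ and $f''\ge M^{-1/2}$ near $0$. For small $r$ and $u\ge rM(r)$,
\[
\varepsilon f'(u)\ge\varepsilon(u-r)f''(r)\ge\varepsilon r(M(r)-1)M(r)^{-1/2}\ge r .
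\]
Hence, for $|h|=r$, the supremum in \eqref{euclid} is attained in $[0,rM(r)]$ and is at most $r^2M(r)\le\varphi(r)$. Thus, under the assumptions of \cite[Theorem 6]{CS}, the remainder $\Lambda|h|^2$ cannot be replaced by $\varphi(|h|)$.
\end{itemize}
\end{example}

\begin{example}[The radius of smoothness and the Sobolev exponent]\label{ex2}
Apply Theorem \ref{real} with $\Psi(\zeta)=|\zeta|^\kappa/\kappa$. Then (A$_k$) holds, the target is $C^\infty$ if $\kappa=4$, and near the origin
\[
T(x)=3+x_n-\frac{|x'|^\gamma}{\gamma}.
\]
There $T$ is of class $C^{1,\gamma-1}$, while $\Sg$ is the axis $\{x'=0\}$.

Let $x$ be close to $0$ with $x'\ne0$. By the concavity of $s\mapsto s^{\gamma/2}$,
\[
|x'+h'|^\gamma\le|x'|^\gamma+\tfrac\gamma2|x'|^{\gamma-2}\big(2\langle x',h'\rangle+|h'|^2\big).
\]
So \eqref{prox} holds at $x$ with a fixed $\rho$ and with $\Lambda=\frac12|x'|^{\gamma-2}$, whereas
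\[
\dist(x,\Sg)=|x'|=(2\Lambda)^{-1/(2-\gamma)} .
\]
Thus the power of $\Lambda$ in Corollary \ref{cor}(b) is optimal.

Moreover, $T\in W^{2,s}$ near $0$ for all $1\le s<(n-1)/(2-\gamma)$. For $F\equiv B(0,1)$ and $\K=\{1\le|x|\le2\}$ we have instead $T(x)=1-|x|$ near $0$, which belongs to $W^{2,s}$ for all $1\le s<n$. In both cases $0\in\Sg$. So the exponent $q$ of Theorem \ref{sobolev} cannot be lowered, for any $n\ge2$ and $k>2$.
\end{example}

\begin{example}[The dimension of the singular support]\label{ex3}
Fix $k>2$. Let $\ell_j=c_02^{-j}j^{-2}$, with $c_0$ such that $\sum_{j\ge1}2^{j-1}\ell_j=1$. Start from $[0,1]$ and, at step $j$, remove an open interval of length $\ell_j$ from the middle of each of the $2^{j-1}$ remaining intervals. Call the resulting Cantor set $\Gamma$. Let $\chi\ge0$ be $C^\infty$ and positive exactly on $(0,1)$, with $\int\chi=1$. Define $f$ by $f(0)=f'(0)=0$ and
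\begin{equation}\label{bumps}
f''(u)=\sum_{J=(u_J,u_J+\ell)}\ell^{\,k-2}\,\chi\Big(\frac{u-u_J}{\ell}\Big),
\end{equation}
where $J$ runs over $(-1,0)$ and the removed intervals.

Write $k=m+\alpha$. The intervals are disjoint, and the $C^{m-2}$ norms of the terms tend to $0$, so the series converges in $C^{m-2}$. The derivatives of order $m-2$ of the terms all have the same $\alpha$-H\"older seminorm, and that of their sum is at most twice as large. Hence $f$ is of class $\Lip^k$. Also, $f'$ is strictly increasing on $[-1,1]$, and $f''=0$ on $\Gamma$.

Apply Theorem \ref{real} with $\Psi(\zeta)=f(\zeta_1)+\frac12(\zeta_2^2+\dots+\zeta_{n-1}^2)$. Near the origin $T$ is $C^1$, and $\partial_1T(x)=-(f')^{-1}(x_1)$. This function is not differentiable at the points of $f'(\Gamma)$. So, near the origin, $\Sg$ contains $f'(\Gamma)\times\R^{n-1}$.

Let $\nu$ be the probability measure on $f'(\Gamma)$ that gives mass $2^{-j}$ to the image of each interval remaining after step $j$. Every neighborhood of $0$ has positive mass. Since $f'$ maps a removed interval of length $\ell$ onto an interval of length $\ell^{k-1}$, these images are at least $\ell_j^{k-1}$ apart. A set of diameter $d\in[\ell_{j+1}^{k-1},\ell_j^{k-1})$ therefore has mass at most $2^{-j}\le C_\beta d^{\beta}$, for every $0<\beta<1/(k-1)$. Apply the mass distribution principle to the product of $\nu$ with Lebesgue measure on $\R^{n-1}$. Together with Theorem \ref{tube}, this shows that the Hausdorff dimension of $\Sg$ is exactly
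\[
n-1+\frac1{k-1}.
\]
In particular, the exponent in Theorem \ref{tube} cannot be raised.

Finally, replace $\ell^{k-2}$ by $e^{-1/\ell}$ in \eqref{bumps}. Then the target is $C^\infty$, and $\Sg$ still contains uncountably many disjoint $(n-1)$-dimensional discs. Its Hausdorff dimension is $n-1$ by Theorem \ref{tube}, but its $(n-1)$-dimensional Hausdorff measure is not $\sigma$-finite.
\end{example}

\end{document}
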